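# WIDTH SETS THE DEGREE: POLYNOMIAL LOWER BOUNDS FOR MEMORY CERTIFICATES IN FILTER-STABLE POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A full-path memory certificate multiplies the one-step Lipschitz constants of a recurrence, sums over past inputs, and scales by the readout gain. We ask how small it can be when the recurrence solves its task. We construct POMDPs with $N$ hidden positions, horizon $\tau+1$, and a Bayes filter contracting at rate $1-1/\tau$. At fixed $N$, the best certificate of a narrow recurrence grows polynomially in $\tau$, with a degree governed by its width $d$. On a projective-line chain with $d\le(\log N)/30$ and $\tau\ge32$, the least Euclidean certificate achieving value $1/8$ is $\tau^{\Theta((\log N)/d)}$. The lower bound holds in every norm. On an alternating-group chain with $d\le cN/\log N$ and $\tau\ge N^4$, uniform belief calibration requires a Euclidean certificate $\tau^{\Omega(N/(d\log N))}$, and $\tau^{O(N/d)}$ is attainable when $d\le\sqrt N$. The lower bounds cover arbitrary nonlinear recurrences, including LSTMs. The upper bounds use smooth contractive cells that read the stage index and are not LSTMs.

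## 1 INTRODUCTION

A policy that follows one of $N$ positions needs only $\log_2N$ bits. An audit asks for more: the code must also move without expanding distances, or the certificate pays for each expansion. We measure the cost of this requirement as the memory time grows and the hidden space stays fixed.

The GAMPO paper (Anonymous, 2027) bounds history influence by products of joint-state Jacobian norms. It combines the resulting memory tail with filter contraction and decoder calibration. Its Theorem 20 shows that delayed recall needs a certificate of order one. Its authors note that this example is outside the contractive-filter class and does not match an upper bound. We give lower bounds inside that class, together with matching or nearly matching constructions.

Miller & Hardt (2019) approximate contractive recurrences by finite windows and ask whether stability has a price. Song (2026) derives risk bounds from the geometric envelope that contraction places on long memory. In our tasks the target already has a geometric envelope. Kutay et al. (2026) bound the number of controller bits, which here does not grow with $\tau$. State-tracking limitations are known for diagonal and affine recurrences (Merrill et al., 2024; Shakerinava et al., 2026; Chung et al., 2026). We restrict neither the transition nor the readout beyond their Lipschitz constants.

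Two elementary obstructions have orders $N^{1/d}$ and $\tau$. The first comes from packing the positions, and the second from adding the influences of $\tau$ inputs. Going further requires handling recurrences that buffer inputs and postpone updates, so that their states are not functions of the belief. We show that confusion between histories improves itself. If a recurrence confuses outcomes at one spatial resolution, then after a fixed multiple of the time it confuses them at a much finer resolution.

The contributions are (i) the optimal degree, up to absolute constants, on a projective chain; (ii) a degree nearly linear in $N/d$ for uniform calibration on an alternating chain, with a weaker bound for value; and (iii) a contractive construction with a polynomial certificate at every width. We are not aware of an earlier bound of unbounded polynomial degree for general recurrences on fixed finite state spaces. The group-mixing and buffering tools are established, and Table 1 credits them.

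## 2 Problem and Memory Certificate

Let a finite group $G$ act transitively on a set $\mathcal S$ of $N$ positions. Fix an integer $\tau\ge2$, and put $H=\tau+1$ and $\rho=1-1/\tau$. Logarithms are natural unless a base is shown.

The initial position $S_1$ is uniform and observed. At each stage $h\ge2$, the agent observes only an independent uniform move $g_h\in G$. With probability $\rho$, $S_h=g_hS_{h-1}$; otherwise $S_h$ is redrawn uniformly. Formally, $g_h$ is an observed component of the POMDP state, and beliefs concern the other component. Actions before stage $H$ are forced, and the only reward is $\mathbf 1\{A_H=S_H\}$.

With $u$ uniform on $\mathcal S$, the Bayes update is
$$b_h=\rho\,g_hb_{h-1}+(1-\rho)u.$$
It contracts total variation by exactly $\rho$ on the whole simplex, so Assumption 4 of the GAMPO paper holds. Moreover,
$$b_H=\rho^\tau\delta_{g_H\cdots g_2S_1}+(1-\rho^\tau)u,\qquad V^\star\ge\rho^\tau\ge\tfrac14.\tag{1}$$

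The *projective chain* has $G=\mathrm{PSL}_2(p)$ acting on the projective line, with $p\ge5$ prime and $N=p+1$. The *alternating chain* has $G=\mathrm{Alt}(N)$ acting on $\{1,\dots,N\}$.

A width-$d$ recurrence has a fixed $Z_0$ and states $Z_h=\mathcal F_h(Z_{h-1},X_h)\in\mathbb R^d$. The input $X_h$ encodes the current observation and may encode $h$. For an LSTM, $d$ counts both cell and hidden coordinates. A terminal readout $D$ returns a distribution on $\mathcal S$. On reachable states and admissible inputs, suppose
$$\|\mathcal F_h(z,x)-\mathcal F_h(z',x')\|\le\alpha_h\|z-z'\|+\beta_h\|x-x'\|,$$
$$\mathrm{TV}\{D(z),D(z')\}\le L\|z-z'\|.$$
The domain-wide Jacobian suprema of the GAMPO paper are valid choices of $\alpha_h$ and $\beta_h$.

**Definition 1 (Memory certificate).** *For inputs of diameter $D_X$ and a recent window of length $m$, let*
$$\Lambda_m=LD_XT_H(m),\qquad T_H(m)=\sum_{s=1}^{H-m}\beta_s\prod_{j=s+1}^H\alpha_j.$$
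*The certificate is Euclidean if the state norm is Euclidean. We write $k=\tau-m$ for the number of moves outside the window.*

This is the memory term in that paper's Corollary 6. When $D$ is an action law, $V$ denotes its value. When $D$ is a belief decoder, $e_H=\max\mathrm{TV}\{D(Z_H),b_H\}$, with the maximum over histories, as in that paper's Theorem 8.

## 3 From Width to Control and Belief Error

### 3.1 A value bound in every norm

**Theorem 2 (Projective chain).** *Suppose $1\le d\le(\log N)/30$ and $k\ge3$. In every state norm, every width-$d$ policy satisfies*
$$V\le\frac2N+2\Lambda_m\,k^{-(\log N)/(11d)}.$$

By Equation (1), regret per episode stays bounded away from zero until the certificate reaches order $k^{(\log N)/(11d)}$. The recurrence need not be contractive.

### 3.2 Euclidean certificates at larger widths

**Theorem 3 (Uniform calibration).** *There is an absolute $c>0$ with the following property. On the alternating chain, suppose $1\le d\le cN/\log N$ and $k\ge N^4$. Every width-$d$ recurrence and decoder, with Euclidean certificate $\Lambda_m$, satisfy*
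$$e_H\ge\frac18-\Lambda_m\,k^{-cN/(d\log N)}.$$

Uniform calibration concerns all histories. Expected value gives a smaller degree, but still covers widths polynomial in $N$.

**Theorem 4 (Value at polynomial width).** *On the alternating chain, let $N$ be sufficiently large, $1\le d\le N^{1/8}$, and $k\ge N^5$. Every width-$d$ policy with Euclidean certificate $\Lambda_m$ satisfies*
$$V\le\frac2N+2\Lambda_m\,k^{-N^{1/7}/(20d\log N)}.$$

The full move alphabet is not essential. Suppose moves are uniform on the identity and two generators of $G$. Choose $\ell_0$ so that a product of $\ell_0$ moves has density in $(0,2]$ relative to uniform measure. All three theorems then hold with $k$ replaced by $\lfloor k/\ell_0\rfloor$. Only the initial length in each induction changes.

## 4 Attaining Polynomial Certificates

The construction stores recent moves at large spatial scales and older products at smaller scales. Older products are updated rarely.

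**Theorem 5 (Contractive construction).** *Suppose $G$ also acts on a set of at most $n$ elements, and $(gv_1,\dots,gv_q)$ determines $g$ for some fixed $v_1,\dots,v_q$ in that set. Let $R\ge2$ be an integer and $J=\lfloor\log_RH\rfloor+1$. For every $d\ge1$ and $\epsilon>0$, there is a smooth width-$d$ recurrence, with one-hot stage–observation inputs, whose domain-wide Euclidean Jacobian suprema satisfy $\alpha_h\le\rho$ and*
$$\Lambda_0\le34H\,(8n^{1/d})^{J(q+R)}.$$
*Its readout can be chosen to give either $V\ge V^\star-\epsilon$ or $e_H\le\epsilon$.*

**Corollary 6 (Degree of the best certificate).** *Take infima over width-$d$ recurrences with Euclidean certificates. All implied constants are absolute.*

*(a) On the projective chain, if $1\le d\le(\log N)/30$ and $\tau\ge32$, then*
$$\inf\{\Lambda_0:V\ge1/8\}=\tau^{\Theta((\log N)/d)}.$$

*(b) On the alternating chain, if $1\le d\le cN/\log N$ and $\tau\ge N^4$, then*
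$$\tau^{\Omega\left(\frac{N}{d\log N}\right)}\le\inf\{\Lambda_0:e_H\le1/16\}\le\tau^{O\left(\frac{N\log N}{d\log(N/d)}\right)}.$$
*For $d\le\sqrt N$, the upper bound is $\tau^{O(N/d)}$.*

Restrictions on width and norm are necessary. Encode $g_h\cdots g_2S_1$ by one of $N$ points at pairwise distance one. Every move is then an isometry of the reachable states, and one-hot inputs give $\Lambda_0\le H$. Such points exist at width $N-1$ in Euclidean norm, and at width $\lceil\log_2N\rceil$ in the maximum norm.

## 5 Discussion and Conclusion

Changing one input changes an action law by at most one in total variation. The true influences of any policy therefore sum to at most $H$. On our chains, the certificate of every successful narrow policy exceeds this sum by a power of $H$. At fixed width, the power can be made arbitrarily large by increasing $N$. Better estimates of the one-step constants cannot remove the gap, because the bounds already allow the best constants on reachable states.

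Some gaps remain. For $d\le\sqrt N$, the two degrees in Corollary 6(b) differ by a factor $\log N$. We do not know the optimal degree for value on the alternating chain, and the constants are far from practical. The upper bounds concern group chains, not all filter-stable POMDPs. None of the bounds concerns Jacobians evaluated only at sampled states.

## SUPPLEMENTARY MATERIAL

## A Relation to Prior Work and Scope of the Claims

Table 1: Borrowed tools. The new step is the recursion between elapsed time and spatial resolution.

| Line of work | Established object | Use here |
|---|---|---|
| Gowers (2008); Babai et al. (2008); Miles & Viola (2013) | Mixing of group products, including under leakage | Restoring uncertainty from three blocks |
| Dodis et al. (2008) | Chain rule for average min-entropy | Cost of refining a spatial cover |
| Bochert (1889); Helfgott & Seress (2014); Helfgott et al. (2015) | Producing and conjugating 3-cycles | Lemma 9 |
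| Maurey (1979) | Concentration for random permutations | Lemma 8 |
| Bentley & Saxe (1980); Siegelmann & Sontag (1995) | Hierarchical buffers; Cantor-type codes | Theorem 5 |

## C Proofs

### C.1 Normalization and observers

Fix $\Lambda>\Lambda_m$. All conclusions follow on letting $\Lambda$ decrease to $\Lambda_m$. Let $\mathcal K_h$ be the set of reachable stage-$h$ states, multiplied by
$$w_h=\frac L\Lambda\prod_{j=h+1}^H\alpha_j.$$
Since $w_h\alpha_h=w_{h-1}$, each move induces a well-defined 1-Lipschitz map $\mathcal K_{h-1}\to\mathcal K_h$. The readout is $\Lambda$-Lipschitz on $\mathcal K_H$. Unrolling the one-step inequality gives, for $h\le H-m$,
$$\operatorname{diam}\mathcal K_h\le\frac{LD_X}{\Lambda}\sum_{s\le h}\beta_s\prod_{j=s+1}^H\alpha_j\le1.$$

For the inductions, retain stages $1,\dots,H-m$ and extend them indefinitely by identity maps. The conclusions use only the first $k$ moves.

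In Sections C.4 and C.5, we also replace each $\mathcal K_h$ by its convex hull, which has the same diameter. Kirszbraun's theorem extends a 1-Lipschitz map between subsets of Euclidean spaces to the whole source space, with the same constant. We follow this extension by projection onto the next hull.

A *start* is a stage $h$ and a point of $\mathcal K_h$. A word of moves has an *endpoint*, reached from the start, and a *product*, with later moves on the left.

An *observer* of length $\ell$ and radius $r$ is a function $W$ of the next $\ell$ moves, together with centers $c(W)\in\mathcal K_{h+\ell}$. Every word must end within distance $r$ of its center. Write $f_W$ for the conditional density of the product given $W$. Densities and $L^2$ norms on $G$ refer to uniform probability measure. We use three operations.

*Concatenation.* Run a second observer from $c(W)$, choosing it as a function of $W$. Lengths add. Radii add because the maps are 1-Lipschitz. Given both outputs, the two subwords are independent, so their conditional densities convolve.

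*Padding.* Concatenate with the radius-zero observer that reveals all its moves. This only translates the conditional density.

*Refinement.* For $0<\varepsilon\le1$, take a maximal $\varepsilon r$-separated subset of the endpoints with a given $W$. By volume, it has at most $(3/\varepsilon)^d$ points. Revealing a nearest one gives radius $\varepsilon r$. Since
$$\mathbb E\|f_W\|_\infty=|G|\sum_w\max_g\Pr(W=w,\ \text{product}=g),$$
refinement multiplies this quantity by at most $(3/\varepsilon)^d$.

Let $\mathsf P(\ell,r)$ mean that every start has an observer of length $\ell$ and radius $r$ with $\mathbb E\|f_W\|_\infty\le2$. A constant $W$ gives $\mathsf P(1,1)$.

**Lemma 7 (From observers to value).** *If $\mathsf P(\ell,r)$ holds with $\ell\le k$, then $V\le2/N+2\Lambda r$.*

*Proof.* Condition on $S_1$ and apply the observer to the first $\ell$ moves. Replace their endpoint by that of a fixed word with the same $W$, and then feed the actual remaining moves. The resulting action law differs from the original by at most $2\Lambda r$.

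This law depends only on $S_1$, $W$, and the remaining moves. Given these variables, transitivity bounds every point probability of $g_H\cdots g_2S_1$ by $\|f_W\|_\infty/N$. By Equation (1), the same bound holds for $S_H$. Taking expectations proves the claim. □

### C.2 The projective chain

We use two established facts. Every nontrivial irreducible complex representation of $\mathrm{PSL}_2(p)$ has dimension at least $(p-1)/2\ge N/3$ (Frobenius; see Gowers, 2008). If every such representation of a finite group has dimension at least $d_0$, then probability densities satisfy
$$\|f*f'-1\|_2\le d_0^{-1/2}\|f-1\|_2\|f'-1\|_2$$
(Babai et al., 2008). On any finite group, Cauchy–Schwarz also gives
$$\|f*f'-1\|_\infty\le\|f-1\|_2\|f'-1\|_2.\tag{2}$$
Using $\|f-1\|_2^2\le\|f\|_\infty$, we obtain
$$\|f_3*f_2*f_1\|_\infty\le1+\left(\frac3N\prod_{i=1}^3\|f_i\|_\infty\right)^{1/2}.\tag{3}$$

To prove Theorem 2, put $\varepsilon=3(24/N)^{1/(3d)}$. The hypothesis $\log N\ge30d$ gives
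$$\log(3\varepsilon)=\log9-\frac{\log N-\log24}{3d}\le-\frac{\log N}{5d}.$$
Assume $\mathsf P(\ell,r)$. From every start, refinement gives an observer of radius $\varepsilon r$ with $\mathbb E\|f_W\|_\infty\le(N/3)^{1/3}$. Concatenate three of them. This expectation bound holds for each conditionally on the earlier outputs. Equation (3) and Jensen's inequality therefore give $\mathbb E\|f_3*f_2*f_1\|_\infty\le2$. Hence
$$\mathsf P(\ell,r)\ \Longrightarrow\ \mathsf P(3\ell,N^{-1/(5d)}r).$$
Iterate $j=\lfloor\log_3k\rfloor$ times. Since $k\ge3$, we have $j\ge\log k/(2\log3)$. As $10\log3<11$, Lemma 7 proves the theorem. □

### C.3 Concentration and generation in the alternating group

Through Section C.5, $G=\mathrm{Alt}(N)$ and $N$ is large. Let $\mathcal T$ be the set of ordered triples of distinct positions, with uniform measure $\mu$.

**Lemma 8 (Concentration).** *Let $0\le\nu\le M\mu$ be a measure on $\mathcal T$, and let $E\subseteq\mathcal T$. Put $\xi_E(g)=\nu(g^{-1}E)-\nu(\mathcal T)\mu(E)$. For uniform $g\in G$ and real $\lambda$,*
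$$\mathbb E e^{\lambda\xi_E(g)}\le2e^{18\lambda^2M^2/N}.$$

*Proof.* First let $g$ be uniform on all permutations, so that $\mathbb E\xi_E=0$. A transposition moves at most a fraction $6/N$ of the triples. Composing with it changes $\xi_E$ by at most $6M/N$.

Expose $g(1),g(2),\dots$ in order. The conditional laws for two values of the next coordinate differ by a transposition, so the martingale increments are at most $6M/N$ in absolute value. Hoeffding's lemma gives the bound without the factor two. Conditioning on even parity supplies that factor. □

**Lemma 9 (Generation).** *Let $\Delta:G\to[0,\infty)$ satisfy $\Delta(1)=0$, $\Delta(g^{-1})=\Delta(g)$, and $\Delta(gg')\le\Delta(g)+\Delta(g')$. Put $\Sigma=\{g:\Delta(g)\le\eta\}$. If $|\Sigma|>N^{N/2}$ and $\mu(\Sigma v)>1/2$ for every $v\in\mathcal T$, then $\Delta\le12N\eta$ on $G$.*

*Proof.* We begin with Bochert's argument. Choose a smallest set $I$ of positions such that elements of $\Sigma$ are determined by their restrictions to $I$. Since $|\Sigma|\le N^{|I|}$, we have $|I|>N/2$.

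The complement of $I$ is too small to determine elements of $\Sigma$. Thus some nonidentity $a\in\Sigma^{-1}\Sigma$ has support inside $I$. Choose $i$ moved by $a$. By minimality, some nonidentity $b\in\Sigma^{-1}\Sigma$ fixes $I\setminus\{i\}$ pointwise. It must move $i$, by the choice of $I$.

The supports of $a$ and $b$ meet only at $i$. Their commutator is therefore a 3-cycle $t$, and $\Delta(t)\le8\eta$. Let $v$ be its ordered triple. For any triple $v'$, the sets $\Sigma v$ and $\Sigma v'$ intersect, so $gv=v'$ for some $g\in\Sigma^{-1}\Sigma$. The 3-cycle on $v'$ is $gtg^{-1}$ and has $\Delta\le12\eta$. Every even permutation is a product of at most $N$ 3-cycles. □

### C.4 Uniform calibration

A *cloud* from a start consists of a length $\ell$, a center in $\mathcal K_{h+\ell}$, a radius $r$, and a label set $X\subseteq G$. Each element of $X$ must be the product of some length-$\ell$ word ending within $r$ of the center.

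A cloud with labels $X$ can be followed by a cloud with labels $Y$ started at its center. Lengths and radii add, and the resulting labels are $YX$. Identity moves increase length without changing labels or radius.

Let $\mathsf Q(\ell,r)$ mean that every start has a cloud of length $\ell$ and radius $r$ with label set $G$. The diameter bound gives $\mathsf Q(1,1)$. Set $c_0=10^{-6}$ and $c=c_0/16$. The hypothesis $1\le d\le cN/\log N$ makes $N$ large enough for the estimates below. We prove
$$\mathsf Q(\ell,r)\ \Longrightarrow\ \mathsf Q(N^4\ell,e^{-c_0N/(2d)}r).\tag{4}$$

**Step 1: small clouds with many labels.** Assume $\mathsf Q(\ell,r)$ and put $\delta=3e^{-c_0N/d}r$. Choose one endpoint for each label, and cover these endpoints as in the refinement operation. By pigeonhole, every start has a cloud of length $\ell$ and radius $\delta$ with at least $e^{-c_0N}|G|$ labels. Call it a *dense cloud*.

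**Step 2: small clouds that move a triple.** We claim that, for every start and $v\in\mathcal T$, there is a cloud of length $N\ell$ and radius $9d\delta$ whose labels satisfy $\mu(Xv)\ge2/3$.

Suppose a cloud with center $z_0$ and radius $s$ has $\mu(Xv)\ge2/3$. Choose one endpoint for each triple in $Xv$. Let $\sigma$ be uniform on $\{\pm d^{-1/2}\}^d$. For an endpoint $z_0+y$,
$$\mathbb E\langle y,\sigma\rangle^2=\|y\|^2/d,\qquad \mathbb E\langle y,\sigma\rangle^4\le3\|y\|^4/d^2.$$
The Paley–Zygmund inequality and symmetry give $\langle y,\sigma\rangle\ge\|y\|/(2\sqrt d)$ with probability at least $3/32$. On that event,
$$\left\|y-\frac{s\sigma}{2\sqrt d}\right\|^2\le\|y\|^2-\frac{s\|y\|}{2d}+\frac{s^2}{4d}\le s^2\left(1-\frac1{4d}\right).$$
The last inequality follows from convexity in $\|y\|\in[0,s]$.

Some ball of radius $(1-1/(8d))s$ thus contains at least $3/32$ of the chosen endpoints. Projecting its center onto the convex state set does not increase distances to them. We obtain a smaller cloud with labels $X'$ and $\mu(X'v)\ge1/16$.

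Follow it by a dense cloud with labels $Y$. Suppose $\mu(YX'v)<2/3$, and let $E$ be the complement of $YX'v$. Apply Lemma 8 with $M=1$ and $\nu$ the restriction of $\mu$ to $X'v$. Every $g\in Y$ has $\xi_E(g)\le-1/48$. The exponential Markov inequality gives
$$\frac{|Y|}{|G|}\le2e^{-N/(72\cdot48^2)}<e^{-c_0N},$$
a contradiction. Coverage $2/3$ is therefore restored, at radius $(1-1/(8d))s+\delta$.

Start with the cloud supplied by $\mathsf Q(\ell,r)$ and repeat this operation $N-1$ times. The final radius is at most $e^{-(N-1)/(8d)}r+8d\delta\le9d\delta$, as claimed.

**Step 3: recovering the whole group.** Consider a cloud with $0<|X|\le|G|/2$. From its center, take a dense cloud and the Step 2 cloud for each triple. With $\eta=1/(25N)$, we claim that one of their label sets $Y$ satisfies $|YX|\ge(1+\eta)|X|$.

Suppose not, and define $\Delta(g)=|gX\setminus X|/|X|$. This function is symmetric and subadditive. For $y,y'$ in any one of the sets $Y$,
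$$\Delta(y'^{-1}y)=\frac{|yX\setminus y'X|}{|X|}\le\frac{|YX|-|X|}{|X|}<\eta.$$
Thus $\Sigma=\{\Delta\le\eta\}$ contains a left translate of each $Y$. Since $e^{-c_0N}|G|>N^{N/2}$, both hypotheses of Lemma 9 hold, giving $\Delta\le12/25$. But the mean of $\Delta$ over $G$ is $1-|X|/|G|\ge1/2$. This proves the claim.

Starting from the empty word, at most $50N^2\log N+1$ such extensions produce more than $|G|/2$ labels. Concatenate two runs. Their label product is $G$, because $Y^{-1}g$ meets $X$ whenever both sets have density above one half.

There are at most $N^3$ extensions in all. The length is at most $N^4\ell$, and the radius is at most
$$9dN^3\delta\le N^4e^{-c_0N/d}r\le e^{-c_0N/(2d)}r.$$
Padding proves Equation (4).

To prove Theorem 3, iterate it $\lfloor\log k/(4\log N)\rfloor\ge\log k/(8\log N)$ times. From any initial position, we obtain a cloud with all labels, length at most $k$, and radius $r\le k^{-cN/(d\log N)}$.

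Choose two of its words that send $S_1$ to different positions, and extend both by identity moves to stage $H$. Their decoded beliefs differ by at most $2\Lambda r$. Their exact beliefs differ by $\rho^\tau\ge1/4$. Therefore $1/4\le2e_H+2\Lambda r$. □

### C.5 Value on the alternating chain

To prove Theorem 4, we repeat the three steps with observers, which must account for every word. Assume $\mathsf P(\ell,r)$, and put $B=N^{1/7}$ and $\delta=3e^{-B/d}r$.

**Step 1: dense observers.** From every start, refinement gives a *dense observer* of length $\ell$ and radius $\delta$, with $\mathbb E\|f_W\|_\infty\le2e^B$. Let $g$ be its product, and let $\nu\le M\mu$. For sets $E(W)$ depending on its output, Lemma 8 gives
$$\mathbb E e^{\lambda\xi_{E(W)}(g)}\le4e^{B+18\lambda^2M^2/N}.$$
Apply Jensen's inequality, optimize $\lambda$, and choose the maximizing set for each $W$. This yields
$$\mathbb E\max_E\mathbb E[\xi_E(g)\mid W]\le12M\sqrt{B/N}.\tag{5}$$

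**Step 2: observers that hide a triple.** Fix $v\in\mathcal T$. Define an observer's *error* as the expected total variation between $\mu$ and the conditional law of $gv$.

Suppose an observer's conditional laws of $gv$ become bounded by $M\mu$ after discarding expected mass $\zeta$. By Equation (5), concatenating a dense observer gives error at most $\zeta+12M\sqrt{B/N}$. We use this with $j=\lceil4B\rceil$ and $M=100dj$.

Begin with the observer from $\mathsf P(\ell,r)$. Outputs with $\|f_W\|_\infty>100$ have probability at most $1/50$. One dense observer therefore gives radius $r+\delta$ and error at most $1/50+12M\sqrt{B/N}$.

Now consider an observer of radius $s$ and error $e$. Reveal the index and sign of a largest coordinate, in absolute value, of the endpoint's displacement $y$ from the center. Move the center by $s/(2\sqrt d)$ in that direction, and project onto the state set. The new squared distance is at most
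$$\|y\|^2-\frac{s\|y\|}{d}+\frac{s^2}{4d}\le s^2\left(1-\frac3{4d}\right).$$
The radius is thus at most $(1-1/(4d))s$.

Discard the expected mass $e$ by which the old conditional laws exceed $\mu$. Also discard newly revealed values of conditional probability below $1/M$. There are only $2d$ values, so this removes at most $2d/M$ more. What remains of each new conditional law is at most $M\mu$. Appending a dense observer gives radius $(1-1/(4d))s+\delta$ and error at most
$$e+2d/M+12M\sqrt{B/N}.$$

After $j$ repetitions, the radius is at most $6d\delta$ and the length is at most $N\ell$. The error is at most
$$\frac1{25}+12(j+1)M\sqrt{B/N}=\frac1{25}+O(N^{-1/56})\le\frac1{10}.$$
Call this the *$v$-observer*. Pad it and the dense observers to length $N\ell$.

**Step 3: hiding the product.** Let $f$ be the current conditional density, and suppose $\phi=f-1\ne0$. Define $\Delta(g)=\|g\phi-\phi\|_2/\|\phi\|_2$, where $g$ acts by left translation. It is symmetric and subadditive, and the mean of $\Delta^2$ over $G$ is two. With $\eta=1/(12N)$, one of the two size hypotheses of Lemma 9 must therefore fail.

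For an observer started at the current center, let $y,y'$ be conditionally independent copies of its product given $W$.

- If $|\Sigma|\le N^{N/2}$, choose the dense observer. Then $\Pr(y\in y'\Sigma)\le2e^B|\Sigma|/|G|\le1/2$.
- If $\mu(\Sigma v)\le1/2$, choose the $v$-observer. Then $\Pr(y\in y'\Sigma)\le\Pr(yv\in y'\Sigma v)\le3/5$.

In either case,
$$\mathbb E\|f_W*\phi\|_2^2=\|\phi\|_2^2\left(1-\tfrac12\mathbb E\Delta(y'^{-1}y)^2\right)\le\|\phi\|_2^2\left(1-\frac1{720N^2}\right).$$
If $\phi=0$, any of these observers preserves it.

For the empty word, $\|\phi\|_2^2\le N^N$. After $\lceil720N^3\log N\rceil$ extensions, $\mathbb E\|\phi\|_2^2\le1$. By Equation (2), concatenating two runs gives $\mathbb E\|f\|_\infty\le2$.

There are at most $N^4$ extensions. The total radius is at most $N^5e^{-B/d}r\le e^{-B/(2d)}r$, since $B/d\ge N^{1/56}$. We have shown
$$\mathsf P(\ell,r)\ \Longrightarrow\ \mathsf P(N^5\ell,e^{-B/(2d)}r).$$
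Iterate $\lfloor\log k/(5\log N)\rfloor\ge\log k/(10\log N)$ times and apply Lemma 7. □

### C.6 The contractive construction

To prove Theorem 5, fix $s_0\in\mathcal S$ and represent the first observation by an element $g_1$ with $g_1s_0=S_1$. By Equation (1), it suffices to maintain the product of all $H$ inputs.

**Registers.** After $t$ inputs, write $t=\sum_{j<J}t_jR^j$ in base $R$. Register $j$ holds the product $U_j$ of a consecutive block of $t_jR^j$ inputs. Lower registers hold newer inputs, and an empty register represents the identity.

When $g$ arrives, let $j$ be the least index with $t_j<R-1$. Replace $U_j$ by $(gU_0\cdots U_{j-1})U_j$ and empty the lower registers.

**Encoding.** Put $\gamma=8n^{1/d}$. By volume, a maximal $(8/\gamma)$-separated subset of the unit ball has at least $n$ points. Let $\psi$ inject the auxiliary set into it. Encode the registers by
$$z=\sum_{j:t_j>0}\ \sum_{i=1}^q\gamma^{-[j(q+R)+t_j+i]}\,\psi(U_jv_i).$$
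This point lies in the unit ball. The bracketed exponents are distinct, increase in the lexicographic order of $(j,i)$, and are less than $J(q+R)$.

Suppose two codes at the same stage first differ at exponent $a$. Summing the geometric tail and using $\gamma\ge8$ gives
$$5\gamma^{-a-1}\le\|z-z'\|\le3\gamma^{-a}.\tag{6}$$
In particular, the code determines the registers.

**Nonexpansion.** Feed both codes the same input, and let $j$ be the updated register. There are three cases.

- If they agree in all registers up to $j$, their difference is unchanged.
- If they first differ below $j$, that register is emptied. Every remaining exponent exceeds $a$.
- If they first differ in register $j$, both apply the same multiplier to its entries $U_jv_i$. Equal entries stay equal, and all exponents in that register increase by one.

In the last two cases, the new distance is at most $3\gamma^{-a-1}$. By Equation (6), every transition is therefore 1-Lipschitz on its codes. Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and project onto the unit ball.

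**Readout.** Put $L_0=\gamma^{J(q+R)}$. For each terminal code $z_i$, let $p_i$ be either its exact belief or the point mass on its optimal action. Define
$$D(z)=u+\sum_i(1-L_0\|z-z_i\|)_+(p_i-u).$$
The summands have disjoint supports by Equation (6). Thus $D$ is a probability vector and is $L_0$-Lipschitz in total variation.

**Smoothness and strict contraction.** Mollify each transition. This preserves its Lipschitz bound and keeps its range in the unit ball. The errors add over at most $H$ stages, so the terminal output error can be made less than $\epsilon$.

Multiply the stage-$h$ state by $\rho^h$. Each transition becomes $\rho$-Lipschitz, and the readout constant becomes $\rho^{-H}L_0\le8L_0$.

Index these transitions $F_y$ by stage–observation pairs $y$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and has $\chi(1)=1$ and $|\chi'|\le3$. For $x$ in the simplex of one-hot inputs, set
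$$\mathcal F(z,x)=\sum_y\chi(x_y)F_y(z).$$
At most one term is active. Hence $\alpha_h\le\rho$, $\beta_h\le3$, and $D_X=\sqrt2$, so $\Lambda_0\le24\sqrt2HL_0\le34HL_0$. □

For Corollary 6, the lower bounds are Theorems 2 and 3 with $m=0$. For the upper bound in (a), let $G$ act on itself and take $n=N^3$, $q=1$, and $R=2$. For (b), let $G$ act coordinatewise on $\mathcal S^d$, with tuples $v_i$ that together contain every position. Take $n=N^d$ and $q=R=\lceil N/d\rceil$, so that $J\le2\log H/\log q$. Substitution in Theorem 5 gives the stated exponents. □
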